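\documentclass[12pt]{amsart}
\usepackage{amsthm,amssymb}
\usepackage[margin=2.3cm,a4paper]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\RR{\mathbb{R}}
\def\CC{\mathcal{C}}
\newcommand{\zer}{\operatorname{zer}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[Ergodic convergence of the stochastic proximal point algorithm]{Ergodic convergence of the stochastic proximal point algorithm in Hilbert--Hadamard spaces, and a space where every averaging rule fails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We answer N.~Pischke's question whether Bianchi's almost sure weak ergodic theorem for the stochastic proximal point algorithm extends from Hilbert spaces to separable Hadamard spaces with flat tangent cones. We assume that the steps lie in $\ell^2\setminus\ell^1$, that the sampled monotone vector fields and their mean have total resolvents, and that the mean has zeros, with finite variance at each of them. Read as a statement on the Fr\'echet functions of the iterates, the theorem extends to all these spaces, and in the locally compact ones it gives convergence of the barycenters. Read as a statement on averaged points, it fails for every notion of average. We construct one such space, a bounded convex subset of a Hilbert manifold with curvature arbitrarily close to $-1$, on which every Borel rule for computing a point from the past iterates fails to converge weakly to a zero, with probability at least $1/4$, for some bounded random field. Finally, if the algorithm is restarted at a barycenter whenever the accumulated step size has doubled, then these barycenters converge weakly almost surely in all of the above spaces.
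\end{abstract}
\maketitle

\section{Introduction}

\subsection{Background and motivation}
Stochastic minimization problems, saddle point problems and variational inequalities can all be phrased as the search for a zero of the mean
\[
\underline A(x):=\int A(e,x)\,d\mu(e)
\]
of monotone operators $A(e,\cdot)$, indexed by a complete probability space $(E,\mathcal E,\mu)$. Starting from a fixed $x_0$, the stochastic proximal point algorithm applies the resolvent of one sampled operator at a time:
\[
x_{n+1}:=J_{\lambda_n}(\xi_{n+1},x_n).\tag{SPPA}\label{SPPA}
\]
The samples are defined on a probability space $(\Omega,\mathcal F,\PP)$, the steps $\lambda_n$ are positive, and
\[
(\xi_{n+1})\text{ is i.i.d.\ with law }\mu,\qquad \sum_n\lambda_n=+\infty,\qquad \sum_n\lambda_n^2<+\infty.\tag{A1}\label{A1}
\]

For convex minimization under a Lipschitz-type growth condition, Pischke \cite{PischkeWeak} recently proved that the iterates converge weakly almost surely (a.s.) in every separable Hadamard space. For general monotone operators this fails already in the plane, where the iterates may circle a zero forever. The classical remedy, going back to Baillon \cite{Baillon} and Passty \cite{Passty} among others, is to average them. Its stochastic form is due to Bianchi.

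\begin{theorem}[Theorem 2 and Corollary 1 in \cite{Bianchi}]\label{Bianchi}
Let the $A(e,\cdot)$ be maximal monotone operators on a separable Hilbert space, with resolvents measurable in $e$. Let $\underline A$ be maximal monotone with $\zer\underline A\neq\emptyset$, and suppose that $A(\cdot,z)$ has a square-integrable selection of mean zero for each $z\in\zer\underline A$. Assume \eqref{A1} and a uniform integrability condition, which holds e.g.\ if the operators are everywhere defined and uniformly bounded on bounded sets. Then $\sum_{k\leq n}\lambda_kx_k/\sum_{k\leq n}\lambda_k$ a.s.\ converges weakly to a zero of $\underline A$.
\end{theorem}

In \cite{PischkeMonotone}, the algorithm was transferred to monotone vector fields on \emph{Hilbert--Hadamard spaces}, and its convergence was proved under strong monotonicity. These are the Hadamard spaces whose tangent cones embed isometrically into Hilbert spaces \cite{GWY}. They include all complete simply connected Riemannian manifolds of nonpositive curvature, of finite or infinite dimension, and their closed convex subsets. Whether Theorem \ref{Bianchi} extends to this setting is left open in both \cite{PischkeMonotone} and \cite{PischkeWeak}.

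Part of the question is what an average should be. A curved space offers barycenters, inductive means, circumcenters and many other candidates, and one could also choose the weights adaptively. A counterexample for one of these says little about the others. We show that in general none of them works, although an equivalent form of Theorem \ref{Bianchi} remains true.

\subsection{Main results and related work}
Let $X$ be a separable Hilbert--Hadamard space. By a \emph{random monotone field} we mean a family of monotone vector fields $A(e,\cdot)$ on $X$ whose resolvents $J_\lambda(e,\cdot)$ are total and measurable in $e$ (see Section \ref{prelim}). We assume:
\[
\begin{gathered}
\underline A\text{ has total resolvents, }\zer\underline A\neq\emptyset,\text{ and for each }z\in\zer\underline A\\
\text{there is a square-integrable selection of }A(\cdot,z)\text{ with mean zero.}
\end{gathered}\tag{A2}\label{A2}
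\]
In a Hilbert space, by Minty's theorem, these are the hypotheses of Theorem \ref{Bianchi} without uniform integrability. The \emph{Fr\'echet functions} and \emph{barycenters} of the iterates are
\[
\Phi_n(y):=\frac{\sum_{k\leq n}\lambda_kd^2(x_k,y)}{\sum_{k\leq n}\lambda_k},\qquad \overline x_n:=\operatorname{argmin}\Phi_n.
\]

\begin{theorem}\label{positive}
Let $A$ be a random monotone field on a separable Hilbert--Hadamard space $X$, let $(x_n)$ be given by \eqref{SPPA}, and assume \eqref{A1} and \eqref{A2}. Then there is a $\zer\underline A$-valued random variable $z$ such that a.s.
\begin{equation}\label{frechet}
\liminf_{n\to\infty}\big(\Phi_n(y)-\Phi_n(z)\big)\geq d^2(y,z)\quad\text{for all }y\in X.
\end{equation}
Moreover, $\overline x_n\to z$ strongly a.s.\ on the event that $(\overline x_n)$ is relatively compact. In particular, $\overline x_n\to z$ a.s.\ if $X$ is locally compact.
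\end{theorem}

In a Hilbert space we have $\Phi_n(y)-\Phi_n(z)=\|y-z\|^2-2\ip{\overline x_n-z}{y-z}$, so \eqref{frechet} says exactly that $\overline x_n$ converges weakly to $z$. In this sense Theorem \ref{Bianchi} extends in full, and on finite-dimensional Hadamard manifolds it extends literally. Our main result is that in general no sequence of points computed from the past iterates can replace the functions $\Phi_n$.

\begin{theorem}\label{negative}
Let $\varepsilon\in(0,1/4]$. There are a separable, complete, simply connected Riemannian Hilbert manifold $M$ with sectional curvature in $[-1-\varepsilon,-1+\varepsilon]$, a bounded closed convex set $X\subseteq M$ and a point $x_0\in X$ such that the following holds for all steps $(\lambda_n)$ as in \eqref{A1}.
\begin{enumerate}
\item For every sequence of Borel maps $\Psi_n:X^{n+1}\to X$, there is a bounded random monotone field $A$ on $X$ satisfying \eqref{A2} such that, on an event of probability at least $1/4$, the sequence $\Psi_n(x_0,\dots,x_n)$ does not converge weakly to a zero of $\underline A$.
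\item There is such a field for which, on an event of probability at least $1-\varepsilon$, the barycenters $\overline x_n$ have no weak limit.
\end{enumerate}
In both cases $A$ is the restriction of a random monotone field on $M$ which satisfies \eqref{A2}, has the same iterates and zeros, and is everywhere defined and uniformly bounded on bounded sets.
\end{theorem}

By the last sentence, every Borel rule with values in the closed convex hull of its arguments fails on $M$ itself, and a uniform integrability assumption does not help. The obstruction disappears if the averages are occasionally fed back into the iteration.

\begin{theorem}\label{restart}
Under the assumptions of Theorem \ref{positive}, let $0=k_0<k_1<\dots$ satisfy
\[
\sum_{k_m\leq k<k_{m+1}}\lambda_k\geq\sum_{k<k_m}\lambda_k.
\]
Define $(x_n)$ by \eqref{SPPA}, except that each $x_{k_{m+1}}$ is the barycenter of the points $x_k$, $k_m\leq k<k_{m+1}$, with weights $\lambda_k$. Then $(x_{k_m})$ a.s.\ converges weakly to a $\zer\underline A$-valued random variable.
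\end{theorem}

Theorems \ref{positive} and \ref{restart} are derived from a metric condition which makes sense in any separable Hadamard space (see Theorem \ref{metric}). As in \cite{Bianchi,PischkeWeak}, the first ingredient is stochastic quasi-Fej\'er monotonicity. The second is that every limit of the Fr\'echet functions decreases under the resolvent of $\underline A$. Locating a fixed point by an invariant mean of an orbit is a classical device, see \cite{Takahashi} and, for Hadamard spaces, \cite{Kakavandi}. The closest deterministic result on barycenters known to us is the mean ergodic theorem of \cite{KP}, which assumes a four-point condition making the sets $\{x\mid d(x,p)\leq d(x,q)\}$ convex.

Theorem \ref{negative} exploits the failure of such convexity. The manifold $M$ is rotationally symmetric about an axis, and certain small circles at a fixed height have their centers strictly below that height. We let the iterates alternate between running around such a circle and resting next to it, in ever new directions. Each phase could be the last one, so a correct rule has to alternate between two heights. Between these phases the iterates are moved by many small projections, an idea familiar from Hundal's example \cite{Hundal}. The diagonal argument is in the spirit of the impossibility theorems for forecasting ergodic processes \cite{Bailey,Ryabko}.

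The construction uses randomness, since later phases are hidden in rarely sampled fields, and we make no claim about deterministic iterations. We also do not decide whether the barycenters converge in particular infinite-dimensional spaces, such as symmetric spaces.

\section{Preliminaries}\label{prelim}

We refer to \cite{Bacak,Sturm} for the following facts on a Hadamard space $X$. The functions $\Phi=d^2(x,\cdot)$ satisfy
\begin{equation}\label{CN}
\Phi(\gamma(s))\leq(1-s)\Phi(\gamma(0))+s\Phi(\gamma(1))-s(1-s)d^2(\gamma(0),\gamma(1))
\end{equation}
along all geodesics $\gamma:[0,1]\to X$. A continuous function $\Phi$ with \eqref{CN} has a unique minimizer $b$, and
\begin{equation}\label{variance}
\Phi(y)\geq\Phi(b)+d^2(y,b)\quad\text{for all }y\in X.
\end{equation}
Barycenters depend continuously on the points, lie in their closed convex hull and satisfy Jensen's inequality. Any four points satisfy
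\begin{equation}\label{quad}
d^2(x,y')+d^2(x',y)-d^2(x,y)-d^2(x',y')\leq 2d(x,x')d(y,y').
\end{equation}
For a nonempty closed convex set $C$, the distance function $d_C$ is convex, and we write $P_C$ for the metric projection.

A bounded sequence $(y_n)$ converges \emph{weakly} to $w$ if $w$ minimizes $\limsup_id^2(y_{n_i},\cdot)$ for every subsequence $(y_{n_i})$. Passing to subsequences along which both distances converge shows that this is equivalent to
\begin{equation}\label{weak}
\liminf_{n\to\infty}\big(d^2(y_n,y)-d^2(y_n,w)\big)\geq0\quad\text{for all }y\in X.
\end{equation}
Continuous convex functions are sequentially weakly lower semicontinuous. For a sequence in a closed convex subset, weak convergence in the subset and in the whole space agree.

If $X$ is a Hilbert--Hadamard space, we regard each tangent cone $T_xX$ as a closed convex cone in a Hilbert space. The map $\log_x:X\to T_xX$ is nonexpansive with $\|\log_xy\|=d(x,y)$, so that
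\begin{equation}\label{cos}
2\ip{\log_xy}{\log_xy'}\geq d^2(x,y)+d^2(x,y')-d^2(y,y').
\end{equation}
Following \cite{CKK,PischkeMonotone}, a field $B$ with $B(x)\subseteq T_xX$ is \emph{monotone} if
\[
\ip{u}{\log_xy}+\ip{u'}{\log_yx}\leq0\quad\text{for }u\in B(x),\ u'\in B(y).
\]
Its \emph{resolvent} $J_\lambda x$ is the point $y$, if there is one, with $\log_yx\in\lambda B(y)$. By \eqref{cos} and \eqref{quad}, $J_\lambda$ is single-valued and nonexpansive. Its fixed points are the zeros of $B$. The resolvents are \emph{total} if they are defined for all $x$ and $\lambda>0$. The mean $\underline A(x)$ is the set of Bochner integrals of the integrable selections of $A(\cdot,x)$. It is again a monotone field.

We put $\mathsf F_n:=\sigma(\xi_1,\dots,\xi_n)$ and use the following consequence of the Robbins--Siegmund theorem.

\begin{lemma}[special case of Proposition 4.3 in \cite{PischkeBusemann}]\label{fejer}
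Let $Z$ be a nonempty closed subset of a separable Hadamard space and let $(y_n)$ be adapted to a filtration $(\mathsf G_n)$. Suppose that for each $z\in Z$ there are summable constants $\eta_n\geq0$ with $\EE[d^2(y_{n+1},z)\mid\mathsf G_n]\leq d^2(y_n,z)+\eta_n$. Then a.s.\ $d(y_n,z)$ converges for all $z\in Z$ simultaneously.
\end{lemma}

\section{Main results}

\subsection{Key lemmas for the convergence results}
In this subsection and the next, $X$ is any separable Hadamard space and $J_\lambda:E\times X\to X$, $\lambda>0$, are jointly measurable maps.

Let $p\in\{1,2\}$. A \emph{$p$-test function at $y\in X$} is a map $h:E\times X\to\RR$, measurable in $e$, such that $h(e,y)=0$, $h(e,\cdot)$ is $L(e)$-Lipschitz for some $L\in L^p(\mu)$, and
\begin{equation}\label{test}
d^2(x^+,y)\leq d^2(x,y)-d^2(x,x^+)-2\lambda h(e,x^+),\qquad x^+:=J_\lambda(e,x),
\end{equation}
for almost all $e$ and all $x$ and $\lambda$. Since $2\lambda Ls-s^2\leq\lambda^2L^2$, this implies
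\begin{equation}\label{explicit}
d^2(x^+,y)\leq d^2(x,y)-2\lambda h(e,x)+\lambda^2L^2(e).
\end{equation}
Write $\underline h:=\int h(e,\cdot)\,d\mu(e)$. We say that \emph{condition} (M) holds if there is a continuous map $T:X\to X$ with nonempty fixed point set $Z$ such that:
\begin{itemize}
\item[(M1)] at each $z\in Z$ there is a $2$-test function with $\underline h\geq0$;
\item[(M2)] for each $w\in X$ there is a $1$-test function at $Tw$ with
\[
2\underline h(x)\geq d^2(x,Tw)+d^2(w,Tw)-d^2(x,w)\quad\text{for all }x\in X.
\]
\end{itemize}
Flatness of the tangent cones enters the convergence proofs only through the next lemma.

\begin{lemma}\label{AtoM}
A random monotone field on a separable Hilbert--Hadamard space which satisfies \eqref{A2} satisfies {\rm(M)}, with $Z=\zer\underline A$.
\end{lemma}
\begin{proof}
If $\varphi$ is an $L^p$-selection of $A(\cdot,y)$, then $h(e,x):=\ip{\varphi(e)}{\log_yx}$ is $\|\varphi(e)\|$-Lipschitz. Monotonicity gives $\ip{\log_{x^+}x}{\log_{x^+}y}\leq-\lambda h(e,x^+)$, and \eqref{test} follows from \eqref{cos}. Further, $\underline h(x)=\ip{\int\varphi\,d\mu}{\log_yx}$. This proves (M1). Let $T$ be the resolvent of $\underline A$ with parameter $1$. At $y=Tw$ there is an integrable selection with mean $\log_yw$, so (M2) follows from \eqref{cos}.
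\end{proof}

Put $s_n:=\sum_{k\leq n}\lambda_k$. We will repeatedly use that the Fr\'echet functions of points from a fixed bounded set are uniformly Lipschitz on bounded sets.

\begin{lemma}\label{descent}
Assume \eqref{A1} and {\rm(M)}. Let $l_m\leq q_m$ be indices with $q_m\to\infty$ and $\Lambda_m:=\sum_{k=l_m}^{q_m}\lambda_k\geq s_{q_m}/2$. Let $(x_n)$ be adapted to $(\mathsf F_n)$ and a.s.\ bounded, with $x_{k+1}=J_{\lambda_k}(\xi_{k+1},x_k)$ whenever $l_m\leq k<q_m$. Put $\Phi_m:=\Lambda_m^{-1}\sum_{k=l_m}^{q_m}\lambda_kd^2(x_k,\cdot)$. Then a.s.
\begin{equation}\label{lyap}
\limsup_{m\to\infty}\big(\Phi_m(Tw)-\Phi_m(w)\big)\leq-d^2(w,Tw)\quad\text{for all }w\in X.
\end{equation}
\end{lemma}
\begin{proof}
By continuity and separability it suffices to treat a fixed $w$. Let $h$ be the test function at $y=Tw$ from (M2). It is enough to show that a.s.
\begin{equation}\label{goal}
\limsup_{m\to\infty}\Lambda_m^{-1}\sum_{k=l_m}^{q_m}\lambda_k\underline h(x_k)\leq0.
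\end{equation}
Fix $b,N\in\mathbb N$ and put $h_N:=h\mathbf 1_{\{L\leq N\}}$, $\epsilon_N:=\int_{\{L>N\}}L\,d\mu$ and
\[
Y_k:=\mathbf 1_{\{L(\xi_{k+1})>N\}}\min\{2b\lambda_kL(\xi_{k+1}),b^2\}.
\]
The $Y_k$ are independent, with $\EE[Y_k]\leq2b\epsilon_N\lambda_k$ and $\EE[Y_k^2]\leq2b^3\epsilon_N\lambda_k$. As $\sum_k\lambda_k/s_k^2<\infty$, Kolmogorov's two-series theorem and Kronecker's lemma give
\[
\limsup_{n\to\infty}s_n^{-1}\sum_{k\leq n}Y_k\leq2b\epsilon_N\quad\text{a.s.}
\]
Also, the series
\[
\sum_k\lambda_k\big(h_N(\xi_{k+1},x_k)-\underline{h_N}(x_k)\big)\mathbf 1_{\{d(x_k,y)\leq b\}}
\]
converges a.s., since its partial sums form an $L^2$-bounded martingale.

Now work on the event $\sup_kd(x_k,y)\leq b$. For $l_m\leq k<q_m$ we have
\[
d^2(x_{k+1},y)-d^2(x_k,y)\leq-2\lambda_kh_N(\xi_{k+1},x_k)+\lambda_k^2N^2+Y_k.
\]
Indeed, if $L(\xi_{k+1})\leq N$ this follows from \eqref{explicit}. Otherwise the left side is at most $b^2$, and at most $2b\lambda_kL(\xi_{k+1})$ by \eqref{test}. Summation gives
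\[
2\sum_{k=l_m}^{q_m}\lambda_k\underline{h_N}(x_k)\leq O(1)+\sum_{k\leq q_m}Y_k,
\]
where the random term $O(1)$ is bounded in $m$ and also absorbs the summand $k=q_m$. Since $|\underline h(x_k)-\underline{h_N}(x_k)|\leq b\epsilon_N$, the left side of \eqref{goal} is at most $3b\epsilon_N$. Let $N\to\infty$, and then take the union of these events over $b$.
\end{proof}

\begin{lemma}\label{centre}
Let $\Phi_m$ be Fr\'echet functions of finitely many weighted points from a fixed bounded set. Suppose that \eqref{lyap} holds and that $\Phi_m$ converges pointwise on $Z$. Then $\lim_m\Phi_m$ has a unique minimizer $z$ on $Z$, this point satisfies \eqref{frechet}, and it is the only possible strong cluster point of $(\operatorname{argmin}\Phi_m)$.
\end{lemma}
\begin{proof}
By separability and equicontinuity, every subsequence of $(\Phi_m)$ has a further subsequence converging pointwise on $X$. Any such limit $\Phi$ is continuous and satisfies \eqref{CN}, so it has a unique minimizer $w$. By \eqref{lyap}, $\Phi(Tw)\leq\Phi(w)-d^2(w,Tw)$, which forces $w\in Z$. All these limits agree on $Z$, so they all have the same minimizer $z$, and \eqref{variance} gives \eqref{frechet}. If $\operatorname{argmin}\Phi_m\to b$ along a subsequence, then $\Phi(b)\leq\Phi(z)$ for some such limit $\Phi$, so $b=z$.
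\end{proof}

If the $\Phi_m$ are random, then $z$ is measurable. To see this, fix a dense sequence in $Z$ and take its first member at which $\lim_m\Phi_m$ is within $1/i$ of its infimum. By \eqref{frechet}, these measurable choices converge to $z$ as $i\to\infty$.

\subsection{Derivation of the convergence results}
By Lemma \ref{AtoM}, Theorems \ref{positive} and \ref{restart} are special cases of the following.

\begin{theorem}\label{metric}
Let $X$ be a separable Hadamard space and assume \eqref{A1} and {\rm(M)}. Then the conclusions of Theorems \ref{positive} and \ref{restart} hold with $Z$ in place of $\zer\underline A$.
\end{theorem}
\begin{proof}
Let $z\in Z$, take $h$ and $L$ from (M1), and put $\Delta_k:=h(\xi_{k+1},x_k)-\underline h(x_k)$. By \eqref{explicit}, every resolvent step satisfies
\begin{equation}\label{step}
d^2(x_{k+1},z)\leq d^2(x_k,z)-2\lambda_k\Delta_k+\lambda_k^2L^2(\xi_{k+1}),
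\end{equation}
where $\EE[\Delta_k\mid\mathsf F_k]=0$ and $\EE[\Delta_k^2\mid\mathsf F_k]\leq\|L\|_2^2d^2(x_k,z)$.

Without restarts, Lemma \ref{fejer} shows that a.s.\ $d(x_n,z)$ converges for all $z\in Z$. So $(x_n)$ is bounded and $\Phi_n$ converges on $Z$. The claim follows from Lemma \ref{descent}, with $l_m=0$ and $q_m=m$, and Lemma \ref{centre}.

With restarts, take $l_m=k_m$ and $q_m=k_{m+1}-1$. Define $\Phi_m$ as in Lemma \ref{descent} and write $b_m:=x_{k_{m+1}}$ for its minimizer. By \eqref{variance} and \eqref{step},
\[
\EE[d^2(b_m,z)+\Phi_m(b_m)\mid\mathsf F_{k_m}]\leq\EE[\Phi_m(z)\mid\mathsf F_{k_m}]\leq d^2(x_{k_m},z)+\|L\|_2^2\sum_{k=l_m}^{q_m}\lambda_k^2.
\]
By Lemma \ref{fejer}, a.s.\ $d(b_m,z)$ converges for all $z\in Z$. Taking expectations and summing shows that $\sum_m\Phi_m(b_m)<\infty$ a.s. Together with \eqref{step}, it also gives $\sup_k\EE[d^2(x_k,z)]<\infty$. Hence $\sum_k\lambda_k\Delta_k$ converges a.s., as does $\sum_k\lambda_k^2L^2(\xi_{k+1})$. Summing \eqref{step} from the most recent restart now shows that the whole sequence $(x_k)$ is a.s.\ bounded. By Minkowski's inequality,
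\[
\big|\Phi_m(y)^{1/2}-d(b_m,y)\big|\leq\Phi_m(b_m)^{1/2}\to0\quad\text{for all }y\in X.
\]
So $\Phi_m$ converges on $Z$, and Lemmas \ref{descent} and \ref{centre} provide a $Z$-valued random variable satisfying \eqref{frechet}. By the last display and \eqref{weak}, it is the weak limit of $(b_m)$.
\end{proof}

\subsection{Key lemmas for the counterexample}

\subsubsection*{The manifold}
Let $H$ be the Hilbert sum of lines $\RR a_0,\RR a_1,\dots$, with $\|a_j\|=1$, and planes $\Pi_1,\Pi_2,\dots$. Let $P_j$ be the projection onto $\Pi_j$. Put $M:=\RR\times H$ and call $\RR\times\{0\}$ the \emph{axis}. We write $[t,r,\theta]$ for the point $(t,r\theta)$, where $r>0$ and $\|\theta\|=1$, and call $\theta$ its \emph{direction}. Fix $\chi\in C_c^\infty(\RR\times(0,\infty))$ with $\partial_t\chi(0,1)>0$, and give $M$ the Riemannian metric
\[
\cosh^2(r)\,dt^2+dr^2+\rho(t,r)^2d\theta^2,\qquad\rho(t,r):=\sinh r+\eta\chi(t,r).
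\]
For $\eta=0$ this is hyperbolic space in Fermi coordinates about a geodesic.

We use the formulas for warped products (\cite{BO} and \cite[Chapter 7]{ONeill}). Every sectional curvature is a convex combination of $-1$, the eigenvalues of $-\rho^{-1}\operatorname{Hess}\rho$, and $(1-\|\nabla\rho\|^2)/\rho^2$, with derivatives taken in the $(t,r)$-half-plane. These all equal $-1$ for $\eta=0$, and they change only on the compact support of $\chi$. We fix $\eta>0$ so small that $\rho>0$ and that they lie in $[-1-\varepsilon,-1+\varepsilon]$. The metric is bi-Lipschitz to the hyperbolic one, hence complete. So $M$ is a Hilbert--Hadamard space whose exponential maps are diffeomorphisms \cite{GWY,Lang}. Off the axis, the direction of a geodesic moves on a great circle, and
\begin{equation}\label{geod}
(\cosh^2(r)\,t')'=\rho\,\partial_t\rho\,\|\theta'\|^2.
\end{equation}

For $\CC\subseteq H$ put $M_\CC:=\RR\times\CC$. The orthogonal group of $H$ acts on $M$ by isometries. For a closed subspace $V$, the set $M_V$ is the fixed point set of a reflection, so it is a convex, complete, totally geodesic submanifold. It is a hyperbolic plane if $\dim V=1$. If $\CC$ is a closed half-space with $0$ on its boundary, then $M_\CC$ is convex, because its boundary is. Hence $M_\CC$ is convex for every closed convex cone $\CC$.

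Below, $K$ denotes constants that depend only on $M$ and may change from line to line. A bounded number of points and tangent vectors can be moved by the orthogonal group into a fixed finite-dimensional $M_V$. So, by compactness, the first and second derivatives of $d^2$, $\log$ and $t$ are bounded on bounded sets. Those of $r$ and of $\ip{\theta}{a}$, for $\|a\|=1$, are bounded by $K$ on $\mathcal N:=\{|t|,|r-1|\leq1/2\}$. The functions $t$ and $r$ are $1$-Lipschitz.

\begin{lemma}\label{geometry}
\begin{enumerate}
\item The distance $d([t,r,\theta],[t',r',\theta'])$ is a nonincreasing function of $\ip{\theta}{\theta'}$.
\item If $y_n\to w$ weakly, then $\log_wy_n\to0$ weakly in $T_wM$. If $w$ lies on the axis, then also $t(y_n)\to t(w)$.
\item There is $\sigma_0>0$ with the following property. Let $\theta_0,\nu$ be orthonormal and $C:=\{(t,v)\mid\ip{v}{\nu}\leq0\}$. Let $x=[t,r,\theta]$, where $|t|,|r-1|\leq1/4$, $\theta=\cos\sigma\,\theta_0+\sin\sigma\,\nu$ and $0<\sigma\leq\sigma_0$. Then $d_C(x)\leq K\sigma$, and $P_Cx$ has direction $\theta_0$. Along the unit speed geodesic from $x$ to $P_Cx$, the direction stays on the arc from $\theta$ to $\theta_0$, and $|t'|,|r'|\leq K\sigma$.
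\end{enumerate}
\end{lemma}
\begin{proof}
(1) Let $x_i=[t,r,\theta_i]$ and $q=[t',r',\theta']$, with $\theta_1\neq\theta_2$ and $\ip{\theta_1}{\theta'}\geq\ip{\theta_2}{\theta'}$. The geodesic from $x_2$ to $q$ meets $M_{(\theta_1-\theta_2)^\perp}$, whose points are equidistant from $x_1$ and $x_2$. So $d(x_1,q)\leq d(x_2,q)$.

(2) For $u\in T_wM$ we have $d^2(y_n,\exp_w(su))-d^2(y_n,w)=-2s\ip{u}{\log_wy_n}+O(s^2)$, uniformly in $n$. The first claim follows from \eqref{weak}. For the second, note that $\cosh d(y,(s,0))=\cosh r(y)\cosh(t(y)-s)$. Along a subsequence on which $t(y_n)$ and $r(y_n)$ converge, the limiting distance to $(s,0)$ is therefore minimal only at $s=\lim t(y_n)$. So this limit is $t(w)$.

(3) Changing only the direction gives $d_C(x)\leq\rho\sigma$, so the geodesic stays in $\mathcal N$ if $\sigma_0$ is small. By symmetry $P_Cx\in M_{\operatorname{span}(\theta_0,\nu)}$. Since $P_Cx$ also lies in $M_{\nu^\perp}$ and is close to $x$, its direction is $\theta_0$. The direction stays on the arc because $M_\CC$ is convex for the cone $\CC$ spanned by $\theta$ and $\theta_0$. At $P_Cx$ the geodesic is orthogonal to $M_{\nu^\perp}$, so $t'=r'=0$ there. The bound on the second derivatives gives the rest.
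\end{proof}

\subsubsection*{The fields}
For a convex Lipschitz function $f$ on $M$, let
\[
\partial f(y):=\{u\in T_yM\mid f(x)\geq f(y)+\ip{u}{\log_yx}\text{ for all }x\in M\}.
\]
This is a monotone field. The set $\partial f(y)$ is nonempty, convex and weakly compact, and its support function is the directional derivative $f'(y;\cdot)$. This follows from the Hahn--Banach theorem: $f'(y;\cdot)$ is Lipschitz, and it is sublinear because the midpoint of $\exp_y(su)$ and $\exp_y(su')$ is within $o(s)$ of $\exp_y(s(u+u')/2)$. Comparing support functions, we get
\begin{equation}\label{sumrule}
\partial\Big(\sum_ip_if_i\Big)(y)=\sum_ip_i\partial f_i(y)
\end{equation}
for $1$-Lipschitz convex $f_i$ and summable $p_i\geq0$ such that $\sum_ip_if_i$ converges. If $C$ is closed and convex and $y\notin C$, then $\partial d_C(y)=\{-\log_y(P_Cy)/d_C(y)\}$. The resolvent of $\partial d_C$ moves $x$ towards $P_Cx$ by the distance $\min\{\lambda,d_C(x)\}$.

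Let $R_j$ be the Killing field which rotates $\Pi_j$ at unit angular speed. A \emph{rotation field} is a field $R=\sum_j\omega_jR_j$ with bounded coefficients. By the first variation formula, it satisfies the monotonicity inequality with equality. Applying the subgradient inequality along its flow, in both directions, shows:
\begin{equation}\label{orth}
\text{if $f$ is constant on the $R$-orbit of $y$, then }\ip{u}{R(y)}=0\text{ for all }u\in\partial f(y).
\end{equation}
In particular, the resolvents of $R$ do not increase any convex Lipschitz function invariant under its flow.

\begin{lemma}\label{total}
If $f$ is convex and $1$-Lipschitz and $R$ is a rotation field, then $\partial f+R$ has total resolvents.
\end{lemma}
\begin{proof}
Fix $x$ and $\lambda$. Let $(U_s)$ be the flow of $R$ and put $R^s(y):=-s^{-1}\log_y(U_{-s}y)$ for $s>0$. By Taylor's formula, $R^s\to R$ uniformly on bounded sets as $s\to0$. With $c:=\lambda/s$, let $G(a)$ minimize $2\lambda f+d^2(\cdot,x)+c\,d^2(\cdot,a)$. Adding the two instances of \eqref{variance} for $a$ and $a'$ and using \eqref{quad} gives $(1+c)d(G(a),G(a'))\leq c\,d(a,a')$. So $G\circ U_{-s}$ has a fixed point $y_s$, and first-order optimality gives
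\[
u_s:=\lambda^{-1}\log_{y_s}x-R^s(y_s)\in\partial f(y_s).
\]

The origin $o=(0,0)$ is fixed by $U_{-s}$, so $\ip{R^s(y)}{\log_yo}\leq0$ by \eqref{cos}. Pairing the last display with $\log_{y_s}o$ therefore gives $d^2(y_s,o)-d(y_s,o)d(x,o)\leq\lambda d(y_s,o)$. So $(y_s)$ is bounded. By \eqref{cos} and the monotonicity of $\partial f+R$,
\[
d(y_s,y_{s'})\leq\lambda\|(R^s-R)(y_s)\|+\lambda\|(R^{s'}-R)(y_{s'})\|.
\]
Hence $y_s$ converges to some $y$ as $s\to0$, and $u_s\to\lambda^{-1}\log_yx-R(y)$. The subgradient inequality passes to the limit.
\end{proof}

\subsubsection*{The set $X$}
Let $\alpha\in(0,1/2)$, to be fixed in Lemma \ref{heights}. Put $\delta:=\alpha^3$ and $Q:=\{(t,r)\mid|t|,|r-1|\leq\delta\}$. Let $\Gamma$ be the set of all directions
\begin{align*}
&\cos s\,a_{j-1}+\sin s\,(\cos\alpha\,a_j+\sin\alpha\,b),&&0\leq s\leq\pi/2&&\text{(the $j$-th \emph{arcs})},\\
&\cos\beta\,a_j+\sin\beta\,b,&&0\leq\beta\leq\alpha&&\text{(the $j$-th \emph{cap})},
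\end{align*}
where $j\geq1$ and $b\in\Pi_j$ is a unit vector. Write $[Q,\Gamma]$ for the set of points $[t,r,\theta]$ with $(t,r)\in Q$ and $\theta\in\Gamma$. Define
\[
X_0:=\overline{\operatorname{conv}}\,[Q,\Gamma],\qquad X:=\{x\in M\mid d_{X_0}(x)\leq\delta\},\qquad o_j:=[0,1,a_j],\qquad x_0:=o_0.
\]
Both sets are bounded, closed, convex and invariant under the flows of all rotation fields. Since $\log_oo_j\to0$ weakly, \eqref{cos} and \eqref{weak} give $o_j\to o$ weakly. So $o\in X_0$.

By a \emph{problem} we mean the following data. The space $E=[0,1)$ with Lebesgue measure is split into countably many intervals, of lengths $p_i>0$, and on the $i$-th of them $A(e,\cdot)=\partial f_i+R^{(i)}$. Each $R^{(i)}$ is a rotation field with coefficients in $[0,1]$. Each $f_i$ is either $0$ or $d_{C_i}$ for a closed convex $C_i\subseteq X_0$, and the second case occurs at least once. Finally, some point $z_0$ lies in all $C_i$ and is a zero of all $R^{(i)}$.

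\begin{lemma}\label{problems}Every problem is a random monotone field on $M$ which satisfies \eqref{A2} and is everywhere defined and uniformly bounded on bounded sets. The zeros of $\underline A$ lie in every $C_i$. The restriction $A(e,y)\cap T_yX$ is a random monotone field on $X$ which satisfies \eqref{A2}, with the same resolvents on $X$ and the same zeros of the mean.
\end{lemma}
\begin{proof}
By \eqref{sumrule}, $\underline A=\partial(\sum_ip_if_i)+\sum_ip_iR^{(i)}$. All resolvents are total by Lemma \ref{total}, the point $z_0$ is a zero, and all selections are bounded. This proves the first claim.

Suppose that $\sum_ip_i(u_i+R^{(i)}(z))=0$ with $u_i\in\partial f_i(z)$. Pair this with $\log_zz_0$. Since $\ip{R^{(i)}(z)}{\log_zz_0}=0$ and $\ip{u_i}{\log_zz_0}\leq-f_i(z)$, we get $f_i(z)=0$ for all $i$.

Now let $x\in X$ and $\log_yx=\lambda\sum_ip_i(u_i+R^{(i)}(y))$ with $u_i\in\partial f_i(y)$. Suppose that $y\notin X_0$, and let $u\in\partial d_{X_0}(y)$. By \eqref{orth}, $u$ is orthogonal to each $R^{(i)}(y)$. If $f_i=d_{C_i}$, then
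\[
0=d_{X_0}(P_{C_i}y)\geq d_{X_0}(y)-d_{C_i}(y)\ip{u}{u_i},
\]
so $\ip{u}{u_i}>0$. Hence $d_{X_0}(y)<d_{X_0}(y)+\ip{u}{\log_yx}\leq d_{X_0}(x)\leq\delta$. Thus the resolvents of $\underline A$ map $X$ into its interior. There, and in particular at all zeros, restriction changes nothing. For a single field, the same computation with a non-strict inequality gives $y=J_\lambda(e,x)\in X$, and then $\log_yx\in T_yX$.
\end{proof}

The next lemma is the geometric core of the proof. Define a thickened circle and two convex sets by
\begin{gather*}
O_j:=\{[t,r,\theta]\mid(t,r)\in Q,\ \theta\text{ in the $j$-th cap},\ \ip{\theta}{a_j}\leq\cos\alpha+\delta\},\\
D_j:=\overline{\operatorname{conv}}\,O_j,\qquad D_j':=\overline{\operatorname{conv}}\,[Q,\{a_j\}].
\end{gather*}

\begin{lemma}\label{heights}
If $\alpha$ is small enough, there is $\tau>0$ such that for all $j\geq1$ and all sequences $(y_n)\subseteq X$ with a weak limit $w$:
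\begin{enumerate}
\item if $w\in D_j$ and $R_j(w)=0$, then $t(y_n)<-3\tau$ for all large $n$;
\item if $w\in D_j'$, then $t(y_n)>-\tau$ for all large $n$.
\end{enumerate}
\end{lemma}
\begin{proof}
By symmetry, no constant below depends on $j$.

\emph{Step 1: the position of $w$.} In case (2), $w$ lies in $M_{\RR a_j}$ within distance $K\delta$ of $o_j$, so $|t(w)|\leq K\alpha^3$.

In case (1), $D_j$ lies in the ball of radius $K\alpha$ about $o_j$ in $M_V$, where $V:=\RR a_j\oplus\Pi_j$. So $R_j(w)=0$ means that $w$ has direction $a_j$. After adding $Kd^2(\cdot,o_j)$, the four functions $\pm t$ and $\pm(r-1)$ are convex on this ball, and they are at most $K\alpha^2$ on $O_j$. Hence $|t|,|r-1|\leq K\alpha^2$ on $D_j$.

For the sign of $t(w)$, put $\kappa:=\rho(0,1)\,\partial_t\rho(0,1)/(2\cosh^2 1)>0$ and consider on $M_V$ the function
\[
\psi:=t+\kappa(\ip{\theta}{a_j}-1)+\Lambda\big(t^2+(r-1)^2\big).
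\]
Take a geodesic leaving $o_j$ with $t'=r'=0$ and $\|\theta'\|=1$. At $o_j$ we have $t''=2\kappa$ by \eqref{geod}, and $\ip{\theta}{a_j}''=-1$, so $\psi''=\kappa$. Thus the Hessian of $\psi$ at $o_j$ is positive definite on the kernel of $dt^2+dr^2$. The last term of $\psi$ contributes $2\Lambda(dt^2+dr^2)$. So for a large $\Lambda$ the whole Hessian is positive definite, and $\psi$ is convex on a ball about $o_j$ whose radius does not depend on $\alpha$. On $O_j$, for small $\alpha$,
\[
\psi\leq\delta+\kappa(\cos\alpha-1+\delta)+2\Lambda\delta^2\leq-\kappa\alpha^2/3.
\]
The same bound holds on $D_j$, so $t(w)\leq\psi(w)\leq-\kappa\alpha^2/3$.

In both cases, $w\in M_{\RR a_j}$ and $d(w,o_j)\leq K\alpha^2$.

\emph{Step 2: $\limsup_nd(y_n,w)\leq K\alpha^2$.} Let $W$ be the closed span of all $a_i$ and $\Pi_i$ with $i\geq j+2$. Regard it as a subspace of $T_wM$, and let $\zeta_n$ be the orthogonal projection of $\log_wy_n$ onto it. As $W$ has finite codimension, Lemma \ref{geometry}(2) gives $\|\log_wy_n-\zeta_n\|\to0$.

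For a unit vector $c\in W$ put $q_c:=[0,1,-(a_j+c)/\sqrt2]$. Every $\theta\in\Gamma$ is orthogonal to $a_j$ or to $W$, so $\ip{\theta}{a_j+c}\leq1=\ip{a_j}{a_j+c}$. By Lemma \ref{geometry}(1), $d([0,1,\theta],q_c)\leq d(o_j,q_c)$. Since balls are convex,
\[
d(y,q_c)\leq d(o_j,q_c)+K\delta\leq d(w,q_c)+K\alpha^2\quad\text{for all }y\in X.
\]
The gradient $u_c$ of $d(\cdot,q_c)$ at $w$ is a unit vector tangent to $M_{\operatorname{span}(a_j,c)}$. It is not tangent to $M_{\RR a_j}$, since $q_c\notin M_{\RR a_j}$. So its component in $W$ is a nonzero multiple of $c$. By symmetry, this component changes sign with $c$, and its norm depends only on $t(w)$ and $r(w)$. By continuity the norm is at least $1/K$. For each $n$, choose $c$ so that this component points along $\zeta_n$. Convexity then gives
\[
\|\zeta_n\|/K-\|\log_wy_n-\zeta_n\|\leq\ip{u_c}{\log_wy_n}\leq d(y_n,q_c)-d(w,q_c)\leq K\alpha^2,
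\]
which proves the claim.

\emph{Step 3.} By Taylor's formula, $|t(y_n)-t(w)-dt(\log_wy_n)|\leq Kd^2(y_n,w)$. The linear term tends to $0$ by Lemma \ref{geometry}(2). So $\limsup_n|t(y_n)-t(w)|\leq K\alpha^4$. With Step 1, this proves the lemma for $\tau:=\kappa\alpha^2/12$ and small $\alpha$.
\end{proof}

We fix such $\alpha$ and $\tau$. The space $X$ is now determined, independently of the steps and of the rule.

\subsection{Derivation of the counterexample}
Let steps $(\lambda_n)$ as in \eqref{A1} be given. Choose unit vectors $b_j\in\Pi_j$ and put
\[
c_j:=\cos\alpha\,a_j+\sin\alpha\,b_j,\qquad\gamma_j(s):=\cos s\,a_{j-1}+\sin s\,c_j.
\]
We list fields $A_1,A_2,\dots$ in consecutive \emph{cycles} $j=1,2,\dots$. Cycle $j$ depends on $N_j\in\mathbb N$ and $\omega_j\in(0,1]$, and consists of the following fields, in this order:
\begin{itemize}
\item[(a)] for $i=1,\dots,N_j$, the field $\partial d_C$ with
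\[
C=X_0\cap\{(t,v)\mid\ip{v}{\gamma_j'(\sigma_i)}\geq0\},\qquad\sigma_i:=i\pi/(2N_j);
\]
\item[(b)] the field $\omega_jR_j$;
\item[(c)] for $i=1,\dots,N_j$, the field $\partial d_C$ with
\[
C=X_0\cap\{(t,v)\mid\cos\beta_i\,\|P_jv\|\leq\sin\beta_i\,\ip{v}{a_j}\},\qquad\beta_i:=\alpha(1-i/N_j);
\]
\item[(d)] the zero field.
\end{itemize}
Informally, (a) carries a point from $o_{j-1}$ to the circle $O_j$, (b) turns it, (c) shrinks the circle to $o_j$, and (d) lets it rest. If $A_m$ has type (a) or (c), we write $C_m$ for its set.

A \emph{run} is a sequence starting at $x_0$, together with times $0=n_0<n_1<\dots$, subject to two conditions:
\begin{itemize}
\item In \emph{stage} $m$, that is for $n_{m-1}\leq k<n_m$, the point $x_{k+1}$ is either $x_k$ or its image under the $\lambda_k$-resolvent of one of $A_1,\dots,A_m$.
\item If $A_m$ has type (a) or (c), then the steps $\lambda_k$ with which $A_m$ is used in stage $m$ sum to at least $\operatorname{diam}X$.
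\end{itemize}
We also allow a run to end with an infinitely long stage of type (b) or (d).

\begin{lemma}\label{runs}
The parameters $N_j$ and $\omega_j$ can be chosen so that every run lies in $[Q,\Gamma]$ and, until the end of cycle $j$, in $M_V$ for $V=\operatorname{span}(a_0,\dots,a_j,\Pi_1,\dots,\Pi_j)$. Moreover, it lies in $O_j$ throughout stage {\rm(b)} of cycle $j$, in $[Q,\{a_j\}]$ throughout stage {\rm(d)} of cycle $j$, and in $C_m$ from time $n_m$ on.
\end{lemma}
\begin{proof}
We prove the following more precise description of cycle $j$ by induction over the steps.
\begin{itemize}
\item In the $i$-th stage of type (a), the direction advances along $\gamma_j$ to $\gamma_j(\sigma_i)$.
\item Afterwards the direction lies in the $j$-th cap, its angle $\beta$ with $a_j$ does not increase, and $\beta\leq\beta_i$ at the end of the $i$-th stage of type (c).
\item The total variation of each of $t$ and $r$ in the cycle is at most $2^{-j-1}\delta$. In particular, $|t|,|r-1|\leq\delta/2$ at all times.
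\end{itemize}

\emph{Earlier fields are inactive.} The half-space in (a) contains $\gamma_j([\sigma_i,\pi/2])$. It also contains the $j$-th cap and all later arcs and caps, because these are orthogonal to $a_{j-1}$ and have nonnegative inner product with $c_j$. The cone in (c) contains the part $\beta\leq\beta_i$ of the $j$-th cap. It also contains all later arcs and caps, because these satisfy $P_j\theta=0$ and $\ip{\theta}{a_j}\geq0$. For the same reason, $R_j$ vanishes there. So the only fields that can move the current point are the newest one and, in the stages of type (c), the field $\omega_jR_j$.

\emph{Steps with $\omega_jR_j$.} The resolvent does not increase the distance to any closed convex set invariant under the rotations of $\Pi_j$. This applies to $X_0$, to the sets in (c), and to $M_\CC$, where $\CC$ is the cone over the part of the cap up to the current angle $\beta$. The step has length $\lambda_k\omega_j\|R_j(x_{k+1})\|\leq K\lambda_k\omega_j$, so it takes place in $\mathcal N$ if $\omega_j$ is small. Hence the direction stays in the cap and $\beta$ does not increase. At $x_{k+1}$, the geodesic to $x_k$ is tangent to $R_j$, so the derivatives of $t$, $r$ and $\ip{\theta}{a_j}$ along it vanish there. Each of these functions therefore changes by at most $K\lambda_k^2\omega_j^2$.

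\emph{Steps with the newest field $\partial d_C$.} Let $x_k\notin C$. We apply Lemma \ref{geometry}(3), taking $N_j$ large. In case (a), take $\theta_0=\gamma_j(\sigma_i)$ and $\nu=-\gamma_j'(\sigma_i)$. In case (c), with current direction $\cos\beta\,a_j+\sin\beta\,b$, take
\[
\theta_0=\cos\beta_i\,a_j+\sin\beta_i\,b,\qquad\nu=-\sin\beta_i\,a_j+\cos\beta_i\,b.
\]
In both cases $\sigma\leq\pi/(2N_j)$, and the half-space $\{\ip{v}{\nu}\leq0\}$ contains $C$. The projection of $x_k$ onto this half-space has direction $\theta_0$, and it changes $t$ and $r$ by at most $K/N_j^2\leq\delta/2$. So it lies in $C$ and equals $P_Cx_k$.

Consequently the direction moves as described, and a step of length $\ell$ changes $t$ and $r$ by at most $K\ell/N_j$. Such a step reduces $d_C$ by $\ell$, and no step of the stage increases $d_C$. So these lengths sum to at most $K/N_j$, and $C$ is reached by the end of the stage.

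In total, $t$ and $r$ vary by at most $K/N_j+K\omega_j^2\sum_k\lambda_k^2$ in cycle $j$. The same quantity bounds the increase of $\ip{\theta}{a_j}$ in stage (b), where it starts at $\cos\alpha$. Choosing $N_j$ large and $\omega_j$ small makes it at most $2^{-j-1}\delta$, which closes the induction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{negative}]
All problems below use the same independent uniform samples $\xi_1,\xi_2,\dots$ in $[0,1)$. By Lemma \ref{problems}, it suffices to find a problem on which the rule $(\Psi_n)$ fails.

\emph{Choice of the sampling probabilities.} We recursively choose consecutive intervals $I_1,I_2,\dots$ in $[0,1)$, times $n_m$ and decreasing events $G_m$, starting from $n_0=0$ and $G_0=\Omega$. Let $I_m$ have length
\[
p_m:=\frac{\varepsilon\,2^{-m-1}}{1+n_{m-1}}.
\]
Let $G_m$ be the part of $G_{m-1}$ on which none of $\xi_1,\dots,\xi_{n_{m-1}}$ lies in $I_m$ and, if $A_m$ has type (a) or (c), also
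\[
\sum_{n_{m-1}\leq k<n_m}\lambda_k\mathbf 1_{\{\xi_{k+1}\in I_m\}}\geq\operatorname{diam}X.
\]
The series $\sum_k\lambda_k(\mathbf 1_{\{\xi_{k+1}\in I_m\}}-p_m)$ converges a.s., while $\sum_k\lambda_k=\infty$. So for types (a) and (c) we can choose $n_m$ such that the last display fails with probability at most $\varepsilon2^{-m-1}$. In all cases $\PP(G_{m-1}\setminus G_m)\leq\varepsilon2^{-m}$.

\emph{Test problems.} It remains to choose $n_m$ when $A_m$ has type (b) or (d), say in cycle $j$. Put $D:=D_j$ for type (b) and $D:=D_j'$ for type (d). The \emph{$m$-th test problem} uses $A_i$ on $I_i$ for $i<m$, the field $A_m+\partial d_D$ on $I_m$, and the zero field elsewhere.

By the inclusions in the proof of Lemma \ref{runs} and by convexity, $D$ lies in every $C_i$ with $i<m$. The rotation fields of earlier cycles vanish on $D$. Also, $D$ is invariant under the flow of $R_j$, so $R_j$ vanishes at its circumcenter, which lies in $D$. Thus the test problem is a problem in the above sense.

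By Lemma \ref{problems}, every zero $w$ of its mean lies in $D$. All distance functions involved vanish on the $R_j$-orbit of $w$. Pairing the equation for a zero with $R_j(w)$ and using \eqref{orth} therefore gives $R_j(w)=0$.

Let $y^m_n$ be the output of $\Psi_n$ on the test problem. By Lemma \ref{heights}, whenever $(y_n^m)_n$ converges weakly to a zero, we have
\begin{equation}\label{forced}
t(y_n^m)<-3\tau\ \text{ for type (b)},\qquad t(y_n^m)>-\tau\ \text{ for type (d)}
\end{equation}
for all large $n$. If the event that \eqref{forced} holds for all large $n$ has probability at most $3/4$, then the test problem proves (1) and we stop. Otherwise we choose $n_m>n_{m-1}$ so that the event $\Omega_m$ that \eqref{forced} holds at $n=n_m$ has probability at least $3/4$.

On $G_m$, the extra term $\partial d_D$ has no effect on the iterates. Indeed, without it they form a run whose $m$-th stage is infinite, and this run lies in $D$ throughout that stage by Lemma \ref{runs}. Since $0\in\partial d_D$ on $D$, each of its resolvent steps for $A_m$ is also one for $A_m+\partial d_D$.

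\emph{The final problem.} Suppose that the recursion never stops. Use $A_m$ on $I_m$ for all $m$, and the zero field elsewhere. This is a problem, with $z_0=o$. A point $(t,v)$ lying in all $C_m$ satisfies $P_jv=0$ by (c) and $\ip{v}{a_{j-1}}\leq0$ by (a), for all $j\geq1$. It also satisfies $\ip{v}{a_{j-1}}\geq0$, as all points of $X_0$ do. So it lies on the axis. In particular, all zeros of the mean lie on the axis.

Let $G:=\bigcap_mG_m$, so that $\PP(G)\geq1-\varepsilon$. On $G$, the iterates of the final problem form a run, and they agree with those of the $m$-th test problem up to time $n_m$. So its outputs $y_n$ satisfy $y_{n_m}=y^m_{n_m}$.

In each cycle, the two events $\Omega_m$ occur together with probability at least $1/2$. By Fatou's lemma, with probability at least $1/2$ they do so in infinitely many cycles. Hence, with probability at least $1/2-\varepsilon\geq1/4$,
\begin{equation}\label{osc}
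\liminf_{n\to\infty}t(y_n)\leq-3\tau<-\tau\leq\limsup_{n\to\infty}t(y_n).
\end{equation}
By Lemma \ref{geometry}(2), $(y_n)$ then has no weak limit on the axis. This proves (1).

\emph{Barycenters.} On $G_m$, the iterates of the $m$-th test problem stay in a bounded part of a finite-dimensional $M_V$, and so do their barycenters. By Theorem \ref{positive}, these converge to a zero a.s.\ on $G_m$. So for the barycenters we can always continue the recursion, now choosing $n_m$ with $\PP(G_m\setminus\Omega_m)\leq2^{-m}$. By the Borel--Cantelli lemma, the barycenters of the final problem satisfy \eqref{osc} a.s.\ on $G$.

On $G$, the iterates eventually lie in each $C_m$, so $d_{C_m}(\overline x_n)\to0$ by Jensen's inequality. A weak limit of $(\overline x_n)$ would thus lie in all $C_m$, hence on the axis, and \eqref{osc} excludes this. This proves (2).
\end{proof}

\end{document}
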